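# NO BLACK-BOX FEASIBLE POINT METHOD CONVERGES TO A STATIONARY POINT ON ALL SMOOTH PROBLEMS IN TWO OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper concerns the minimization of $f$ over a compact set $S=\{x\in\mathbb R^N:h(x)\le0\}$, where the locally Lipschitz functions $f$ and $h$ are known only through subroutines. A feasible point method keeps its iterates in $S$. The usual theorem about such a method says that all its accumulation points are stationary in the sense of Fritz John (Mifflin 1977; Kiwiel 1985). For a method of centres working to a fixed stationarity tolerance, Kiwiel (1981, Theorem 5.1) adds that these points form a closed connected set on which $f$ is constant. We ask whether a better method could always reduce this set to one exactly stationary point.

For $N\ge2$ we show that no method can, whatever its cost. Take any method, possibly randomized, whose iterates are feasible and whose accumulation points are stationary on all $C^\infty$ problems. It may use unlimited storage and derivatives of all orders, at feasible or infeasible trial points. Let $f$ be the first coordinate, and take any nonempty compact connected subset of a level set of $f$. We construct a $C^\infty$ constraint for which the accumulation points of the method almost surely fill out a translate of that set. A single constraint serves for countably many methods at once.

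We also locate the boundary of this phenomenon. On the scale of regular Denjoy–Carleman classes, which lie between the analytic and the $C^\infty$ functions, *a feasible point method that always converges to a stationary point exists if and only if the class is quasi-analytic* (for $N\ge2$). The obstruction is exact feasibility. If the $k$th iterate may violate the constraint by $\varepsilon_k>0$, then convergence is attainable on all locally Lipschitz problems with compact $S$, however fast $\varepsilon_k$ tends to zero.

The standard proofs of convergence of a whole sequence in nonconvex minimization use a Łojasiewicz-type inequality (Absil, Mahony and Andrews 2005; Attouch, Bolte and Svaiter 2013). Bolte and Pauwels (2016) treat a feasible point method in this way, under a constraint qualification. The examples of failure known to us concern particular methods or families of methods (Wächter and Biegler 2000; Absil, Mahony and Andrews 2005; Bolte and Pauwels 2022; Ríos-Zertuche 2022). Lower bounds valid for all methods concern the cost of approximate stationarity (Carmon et al. 2020; Kornowski and Shamir 2021; Hollender and Zampetakis 2023). None of these results excludes a method that always converges.

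Sec. 2 fixes the notion of a method and collects the facts we use. An algorithm for the positive statements is described in sec. 3, discussed in sec. 4 and analyzed in sec. 5. The main results, Theorems 6.1 and 6.2, are proved in sec. 6.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $B(x,r)$ for an open ball, and $\partial$ for the generalized gradient (Clarke 1983). A *problem* is a triple $(f,h,x^0)$, where $f,h:\mathbb R^N\to\mathbb R$ are locally Lipschitz, $S=\{h\le0\}$ is compact and $x^0\in S$. We put $\Omega=\{h<0\}$. A point $z\in S$ is *stationary* if

$$0\in\partial f(z),\qquad\text{or}\qquad h(z)=0\ \text{ and }\ 0\in\operatorname{conv}\{\partial f(z)\cup\partial h(z)\}.\tag{2.1}$$

**LEMMA 2.1.** *If $z\in S$ and $f(z)\le f(y)$ for all $y\in\Omega$, then $z$ is stationary.*

*Proof.* The function $\max\{f-f(z),h\}$ is nonnegative and vanishes at $z$. The rule for the generalized gradient of a maximum gives (2.1). ∎

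A *method* receives $x^0$, draws a random seed, and calls a subroutine at trial points $q^0=x^0,q^1,q^2,\dots$ in $\mathbb R^N$. For smooth data, a call returns the values and all partial derivatives of $f$ and $h$ at the trial point. After the call at $q^n$, the method names its current iterate $x^n\in\{q^0,\dots,q^n\}$ and the next trial point. Both are measurable functions of $x^0$, the seed and the answers received.

An algorithm that makes finitely many calls per iteration takes this form if we call the subroutine at each new iterate and repeat the iterate until it changes. Termination is represented by a constant sequence.

A method is *reliable* on a problem if, almost surely, all its iterates lie in $S$ and all their accumulation points are stationary. It is *convergent* on the problem if, in addition, the iterates converge almost surely.

A *gauge* is any function $\omega:(0,1]\to(0,\infty)$. The constraint is *$\omega$-thick* if every $z\in\operatorname{cl}\Omega$ has the following property:

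$$\Omega\cap B(z,\delta)\ \text{ contains a ball of radius }\omega(\delta)\ \text{ for all sufficiently small }\delta>0.\tag{2.2}$$

A *weight* is a sequence $W=(W_n)_{n\ge0}$ such that $W_0=1$ and the ratios $W_{n+1}/W_n$ are nondecreasing and at least $1$. It is *regular* if these ratios grow at most geometrically. The Denjoy–Carleman class $C^W$ consists of the $C^\infty$ functions $F$ that satisfy, on each compact set, a bound

$$|D^\alpha F(x)|\le C\rho^{|\alpha|}\,|\alpha|!\,W_{|\alpha|}\qquad\text{for all multi-indices }\alpha,$$

with $C$ and $\rho$ depending on $F$ and on the set. It contains the Banach space of functions for which

$$\|F\|_W=\sup_{x,\alpha}\frac{|D^\alpha F(x)|}{|\alpha|!\,W_{|\alpha|}}<\infty .$$

By the Denjoy–Carleman theorem, $C^W$ is *quasi-analytic*, i.e., its members are determined by their Taylor series at one point, exactly when

$$\sum_{n\ge0}\frac{W_n}{(n+1)W_{n+1}}=\infty.\tag{2.3}$$

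The weight $W_n=1$ gives the analytic functions. The Gevrey weights $W_n=(n!)^s$, $s>0$, violate (2.3). If $W_{n+1}/W_n=\log^s(n+e)$ with $s\ge0$, then (2.3) holds exactly for $s\le1$.

We use three known facts.

**(F1)** For every weight, $C^W$ is closed under sums, products and composition (Bierstone and Milman 2004, sec. 4).

**(F2)** If $W$ is regular and satisfies (2.3), the restrictions of $C^W$ functions to compact cubes are definable in a polynomially bounded o-minimal structure (Rolin, Speissegger and Wilkie 2003). The same holds for continuous subanalytic functions (van den Dries and Miller 1996). In such a structure, a positive definable function $r$ on $(0,1)$ satisfies $r(\delta)\ge\delta^q$ for some $q$ and all small $\delta$.

**(F3)** Let $\ell_0\ge\ell_1\ge\dots>0$ have sum $1$. The convolutions of the uniform densities on $[0,\ell_0],\dots,[0,\ell_m]$ converge, as $m\to\infty$, to a $C^\infty$ density $u$ with $|u^{(n)}|\le2^n/(\ell_0\cdots\ell_n)$ (Hörmander 1983, Theorem 1.3.5).

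**LEMMA 2.2.** *Suppose that the weight $W$ violates (2.3). Then there are a weight $V$ with $(V_n/W_n)^{1/n}\to0$ and a function $\theta\in C^V$ on $\mathbb R$ such that*

$$\theta=0\text{ on }(-\infty,0],\qquad\theta'>0\text{ on }(0,1),\qquad\theta=1\text{ on }[1,\infty).\tag{2.4}$$

*Proof.* The numbers $a_n=W_n/W_{n+1}$ are nonincreasing and $\sum a_n/(n+1)<\infty$, so $a_n\to0$. By dominated convergence there are $s_j>0$, $j\ge1$, with $\sum_n\min\{a_n,s_j\}/(n+1)\le2^{-j}$. Put $a_n'=\sum_j\min\{a_n,s_j\}$. This sequence is nonincreasing, $\sum a'_n/(n+1)\le1$, and $a'_n/a_n\to\infty$. Hence $V_n=1/(a'_0\cdots a'_{n-1})$ is a weight and $(V_n/W_n)^{1/n}\to0$.

Apply (F3) with $\ell_n=ca'_n/(n+1)$, where $c$ makes the sum equal to $1$. The density $u$ is log-concave, being a limit of convolutions of log-concave densities. It is the density of a sum of independent uniform variables which lies in $[0,1]$ and comes arbitrarily close to either end with positive probability. Thus $u>0$ exactly on $(0,1)$. Its distribution function $\theta$ satisfies (2.4) and $|\theta^{(n)}|\le(2/c)^nn!\,V_n$. ∎

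## 3. THE ALGORITHM

The algorithm has two variants. In the *feasible variant* we are given a gauge $\omega$, and we set $\varepsilon_k=0$ and $\rho_k=\min\{k^{-2},\omega(k^{-2})\}$. In the *relaxed variant* we are given positive tolerances $\varepsilon_k\to0$, and we set $\rho_k=\min\{k^{-2},\varepsilon_k/k\}$.

Fix a continuous map $\Gamma$ of $[0,\infty)$ onto $\mathbb R^N$. For each $k\ge1$ fix a cubic lattice that meets every open ball of radius $\rho_k$, and let $\Lambda_k$ be its part in $B(x^0,k)$, listed in a fixed order. Start with $k=1$.

*Step 1 (Level).* Let $v_k$ be the least of the numbers $f(x^0)$ and $f(y)$, $y\in\Lambda_k\cap\Omega$.

*Step 2 (Candidates).* Define

$$\phi_k(y)=\max\{f(y)-v_k-1/k,\ h(y)-\varepsilon_k\},\qquad C_k=\{y\in\Lambda_k:\phi_k(y)<0\}.\tag{3.1}$$

If $C_k$ is empty, set $y^k=x^0$ and go to Step 4.

*Step 3 (Selection).* Let

$$u_k=\min\{u\ge0:\operatorname{dist}(\Gamma(u),C_k)\le k^{-2}\},\tag{3.2}$$

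and let $y^k$ be the first point of $C_k$ within distance $k^{-2}$ of $\Gamma(u_k)$.

*Step 4 (Acceptance).* In the relaxed variant set $x^k=y^k$. In the feasible variant set $x^k=y^k$ if $f(y^k)<f(x^{k-1})$, and $x^k=x^{k-1}$ otherwise. Increase $k$ by one and return to Step 1.

## 4. REMARKS ON THE ALGORITHM

The function $\phi_k$ is a shifted form of the distance function used in methods of centres (Pironneau and Polak 1972; Kiwiel 1981). Instead of minimizing it, we choose among the points where it is negative by a priority that is the same at all iterations. This is the leftmost path rule familiar in computability theory.

Only function values are needed. If $h$ is tested first, the feasible variant never evaluates $f$ outside $S$. Each lattice can be scanned point by point, so a fixed number of stored vectors suffices. The search is exhaustive, and we offer the algorithm as an existence proof, with no claim of efficiency.

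One gauge covers the constraints usually met.

**LEMMA 4.1.** *Let $\omega(\delta)=e^{-1/\delta}$. The constraint is $\omega$-thick in each of the following cases:*

(i) *$0\notin\partial h(z)$ whenever $h(z)=0$;*

(ii) *$h$ is convex;*

(iii) *$h$ is subanalytic, or $h\in C^W$ for a regular weight satisfying (2.3).*

*Proof.* Only points $z\in\operatorname{cl}\Omega$ with $h(z)=0$ need attention. In cases (i) and (ii) there are a unit vector $e$ and $c>0$ such that $h(z+se)\le-cs$ for small $s>0$. By the Lipschitz property, $\Omega\cap B(z,\delta)$ then contains a ball of radius proportional to $\delta$.

In case (iii), let $r(\delta)$ be the supremum of the radii of balls contained in $\Omega\cap B(z,\delta)$. This function is positive and definable. By (F2), $r(\delta)\ge\delta^q>e^{-1/\delta}$ for small $\delta$. ∎

Our question concerns exact stationarity. With the fixed tolerance $\varepsilon_0>0$ of Kiwiel (1981), inequalities (5.6), (5.8) and (5.9) of that paper bound each step by a constant times the decrease of $f$. The iterates then converge, but their limit is only known to be $\varepsilon_0$-stationary.

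Several ideas in sec. 6 have antecedents. Altering a function away from the trial points is the resisting oracle technique of Nemirovski and Yudin (1983). Kornowski and Shamir (2021) use a one-dimensional minimizer that a method cannot locate exactly. Waiting until a procedure has nearly settled, and then changing the data, is the argument of Gold (1967). The gap between selecting a point of a closed set and selecting a cluster point is studied by Brattka, Gherardi and Marcone (2012). What must be added here is a smooth feasible region that can be prolonged indefinitely, unnoticed, without leaving a stationary point behind.

## 5. CONVERGENCE

**THEOREM 5.1.** *Apply the algorithm to any problem, as defined in sec. 2.*

(a) *In the feasible variant $x^k\in S$ and $f(x^k)\le f(x^{k-1})$ for all $k$, and every accumulation point is stationary.*

(b) *If the constraint is $\omega$-thick, the feasible variant converges.*

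(c) *In the relaxed variant $h(x^k)<\varepsilon_k$ for all $k\ge1$, and $x^k$ converges to a stationary point.*

*Proof.* (A) Put $v=\min\{f(x^0),\inf_\Omega f\}$. Since $\Omega$ is open and $\rho_k\to0$, we have $v_k\ge v$ and $v_k\to v$. By Lemma 2.1, every $z\in S$ with $f(z)\le v$ is stationary.

If $C_k$ is empty, then $v_k=f(x^0)$. Hence $f(y^k)\le v_k+1/k$ in all cases. In the feasible variant $y^k\in S$ and $f(x^k)\le f(y^k)$, which proves (a). If $v=f(x^0)$, that variant never leaves $x^0$. In proving (b) we may therefore assume that $v<f(x^0)$.

(B) Define

$$X=\{z\in\operatorname{cl}\Omega:f(z)\le v\}\ \text{ in case (b)},\qquad X=\{z\in S:f(z)\le v\}\ \text{ in case (c)}.$$

This set is nonempty and compact. Let $\bar u$ be the least $u$ with $\Gamma(u)\in X$, and put $\bar z=\Gamma(\bar u)$. Let $L$ be a Lipschitz constant for $f$ and $h$ near $\bar z$.

For large $k$ there is a point $y\in\Lambda_k$ with $|y-\bar z|\le k^{-2}$ and $h(y)<\varepsilon_k$. In case (b) this follows from (2.2). In case (c), take $y$ within $\rho_k$ of $\bar z$, so that $h(y)\le L\varepsilon_k/k$. Since also $f(y)\le v+Lk^{-2}<v_k+1/k$, we get $y\in C_k$. Thus $u_k\le\bar u$ for large $k$.

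(C) Let $u$ be a cluster point of $\{u_k\}$. Then $\Gamma(u)$ is the limit of a subsequence of $\{y^k\}$, and (3.1) gives $\Gamma(u)\in X$. Therefore $u\ge\bar u$. It follows that $u_k\to\bar u$ and $y^k\to\bar z$, which proves (c). In the feasible variant, either $x^k$ is eventually constant, or $x^k=y^{j(k)}$ with $j(k)\to\infty$. This proves (b). ∎

*Remark 5.2.* By compactness of $\operatorname{cl}\Omega$, every constraint is $\omega$-thick for some gauge. The feasible variant, however, must be given the gauge in advance. The next section shows that no adaptive rule can remove this limitation.

## 6. NONCONVERGENCE

**THEOREM 6.1.** *Let $N\ge2$, let $W$ be a weight violating (2.3), and let $U\subset\mathbb R^N$ be open. Denote by $\mathcal P$ the set of problems with*

$$f(x)=x_1,\qquad\|h\|_W\le1,\qquad S\subset U.$$

*Let countably many methods be given, each reliable on every problem in $\mathcal P$. Let $K\subset\mathbb R^{N-1}$ be nonempty, compact and connected, and put $K_\xi=\xi+(\{0\}\times K)$.*

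*Then for almost every $\xi\in\mathbb R^N$ with $K_\xi\subset U$ there is a problem in $\mathcal P$, with $h(x^0)<0$, that has the following properties.*

(a) *The set of stationary points and the set of minimizers of $f$ on $S$ both equal $K_\xi$. Moreover $S=\operatorname{cl}\Omega$, and $\nabla h\ne0$ on $\{h=0\}\setminus K_\xi$.*

(b) *For each of the given methods, the set of accumulation points of the iterates is almost surely $K_\xi$.*

The feasible set will be a tube around a curve that winds down to $K_\xi$. At stage $k$ of the construction only an initial part of the curve has been thickened. The rest is feasible, but the methods cannot hit it, so they must approach the tip of the thick part. Once they are close, we thicken the next piece so slightly that, with high probability, no answer given so far is changed.

*Proof.* Take $V$ and $\theta$ from Lemma 2.2. Number the methods $0,1,2,\dots$

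(A) *A set that the methods never hit.* Let $\mathcal E$ be the smallest family of functions on $\mathbb R^N$ that contains the coordinates and the rational constants and is closed under sums, products and the operation $F\mapsto\theta\circ F$. It is countable. Define

$$Z_\xi=\{x:F(x)\in\{\xi_1,\xi_2\}\text{ for some }F\in\mathcal E\}.$$

Call a smooth function *$\xi$-elementary* if, near each point outside $Z_\xi$, it coincides with a member of $\mathcal E$. We claim that almost every $\xi$ has the following property.

> **(P)** If $h$ is $\xi$-elementary and $x^0$ is rational, then almost surely none of the given methods places a trial point in $Z_\xi$.

Fix a method, a rational $x^0$ and a finite string $F_0,\dots,F_{n-1}$ from $\mathcal E$. Run the method, answering the call at $q^i$ as if $h$ were $F_i$. The resulting point $q^n$ is a measurable function of the seed, and it does not depend on $\xi$. For each seed, the set of $\xi$ with $q^n\in Z_\xi$ is a countable union of hyperplanes.

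There are only countably many choices of the method, of $x^0$ and of the string. By Fubini's theorem, for almost every $\xi$, almost surely none of the points so obtained lies in $Z_\xi$. On this event, induction on $n$ shows that every trial point of a run on a $\xi$-elementary $h$ is one of these points. This proves the claim.

Fix $\xi$ satisfying (P) and $K_\xi\subset U$. Write $\xi=(a,\zeta)$ and $x=(t,y)$ in $\mathbb R\times\mathbb R^{N-1}$. All rational parameters chosen below may depend on $\xi$.

(B) *The axis.* Choose a rational $d\in(0,1]$ such that all points within $3d$ of $K_\xi$ lie in $U$. Choose rationals $a+d>t_0>t_1>\cdots$ tending to $a$.

Since $K$ is connected, any two of its points are joined by finite chains in $K$ with arbitrarily short links. Concatenate ever finer chains through ever finer finite nets of $K$, and perturb their points slightly. We obtain rational points $p_0,p_1,\dots$ whose set of cluster points is $K$, and for which the numbers $|p_{j+1}-p_j|+\operatorname{dist}(p_j,K)$ are at most $d$ and tend to zero. For $t>a$ put

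$$\gamma(t)=p_0+\sum_{j\ge0}(p_{j+1}-p_j)\,\theta\!\left(\frac{t_j-t}{t_j-t_{j+1}}\right).$$

On each half-line $[t_m,\infty)$ this is a finite sum. We have $\gamma(t_j)=p_j$, and $\gamma$ maps $[t_{j+1},t_j]$ onto the segment between $p_j$ and $p_{j+1}$. For $t\ge t_0$ it equals $p_0$.

The *axis* is the curve $A=\{(t,\gamma(t)+\zeta):t>a\}$. It passes through the points

$$z_j=(t_j,\,p_j+\zeta),$$

whose set of cluster points is $K_\xi$. On $A$ we have $y_1-\gamma_1(t)=\xi_2$, and the left side locally coincides with a member of $\mathcal E$. Hence

$$A\cup\{t=a\}\subset Z_\xi.\tag{6.1}$$

(C) *Cut-off functions.* Put

$$b_0(t)=\theta\!\left(\frac{t-t_1}{t_0-t_1}\right),\qquad b_j(t)=\theta(t-t_{j+1})\,\theta(t_{j-1}-t)\quad(j\ge1).$$

Then $b_0+\dots+b_k$ is positive exactly on $(t_{k+1},\infty)$. For $t\ge t_0$ we have $b_0=1$, and all other $b_j$ vanish.

For $n\ge0$ choose a rational point $\zeta^n$ with $|\zeta^n-\zeta|<2^{-n-1}$, and set

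$$\beta_n(y)=\theta\!\left(\frac{16-4^n|y-\zeta^n|^2}{15}\right).$$

This function equals $1$ near $\zeta$, and its support lies in $B(\zeta,5\cdot2^{-n})$. Its gradient is a negative multiple of $y-\zeta^n$ when $1<2^n|y-\zeta^n|<4$, and is zero otherwise. In the former case $\langle y-\zeta^n,y-\zeta\rangle>0$. Therefore

$$\langle\nabla\beta_n(y),y-\zeta\rangle\le0,\quad\text{with strict inequality if }\ \tfrac32<2^n|y-\zeta|\le3.\tag{6.2}$$

Define $D_{j,n}(t,y)=b_j(t)\,\beta_n(y-\gamma(t))$, extended by zero for $t\le a$. It belongs to $\mathcal E$, because $\gamma$ is a finite sum on the support of $b_j$.

By (F1), $\mathcal E\subset C^V$. Since $(V_n/W_n)^{1/n}\to0$, for $F\in\mathcal E$ the supremum defining $\|F\|_W$ is finite when $x$ is restricted to a compact set. The function $b_j$ depends on $t$ alone and is constant near $\pm\infty$. The function $D_{j,n}$ has compact support if $j\ge1$. The function $D_{0,n}$ vanishes for $t\le t_1$ and for large $|y|$, and is independent of $t$ for $t\ge t_0$. Hence all the norms $\|b_j\|_W$ and $\|D_{j,n}\|_W$ are finite.

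(D) *A nonnegative function vanishing on the axis.* Choose rationals $e_n$, strictly decreasing to zero, with $e_n\|b_j-D_{j,n}\|_W\le2^{-n}$ for $j\le n$. Then for each $j$ the series $\sum_n(e_n-e_{n+1})\|b_j-D_{j,n}\|_W$ converges. For sufficiently small rationals $\alpha_j>0$, the series

$$G=\sum_{j\ge0}\alpha_j\sum_{n\ge0}(e_n-e_{n+1})(b_j-D_{j,n})$$

therefore converges absolutely in norm, with $\|G\|_W\le1/4$.

The function $G$ vanishes on $A\cup\{t\le a\}$ and is positive elsewhere. Near a point with $t>a$ that lies off the axis, only finitely many $j$ contribute, and $D_{j,n}=0$ for all large $n$. The tails of the inner sums are then rational multiples of $b_j$. By (6.1), $G$ is $\xi$-elementary.

Write $r=y-\gamma(t)-\zeta$ for the displacement from the axis. If $0<|r|\le3$, some $n\ge0$ satisfies $\frac32<2^n|r|\le3$. So (6.2) gives

$$\langle\nabla_yG,r\rangle>0\quad\text{and}\quad\langle\nabla_yD_{j,n},r\rangle\le0\qquad\text{if }t>a,\ 0<|r|\le3.\tag{6.3}$$

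(E) *Cutting away the lower half-space.* Let

$$H_j=\{(t,y):t\in\operatorname{supp}b_j,\ |r|\le2^{-j}d\},\qquad H=K_\xi\cup\bigcup_{j\ge0}H_j.$$

The distance to $K_\xi$ tends to zero uniformly on $H_j$ as $j\to\infty$, so $H$ is closed. It contains $A$ and meets $\{t\le a\}$ only in $K_\xi$.

For each integer $m$, the set $\{x:t\le a,\ 2^m\le\operatorname{dist}(x,K_\xi)\le2^{m+1}\}$ is compact and misses $H$. Cover it by finitely many open balls that meet it, miss $H$, and have rational centres and rational radii at most $2^{m-2}$. Together these balls $B(c_i,s_i)$ form a family that is locally finite outside $K_\xi$. Put

$$g(x)=\sum_i\lambda_i\,\theta(s_i^2-|x-c_i|^2),$$

with rationals $\lambda_i>0$ so small that the norms of the terms sum to at most $1/4$. Then $g$ is $\xi$-elementary and nonnegative. It is positive on $\{t\le a\}\setminus K_\xi$ and zero on $H$. In particular $\nabla g=0$ on $H$.

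(F) *The constraints.* Choose a rational $\kappa>0$ with $\kappa\|\theta((t-t_0)/d)\|_W\le1/4$. For $0\le k\le\infty$ we shall use

$$h_k=g+G+\kappa\,\theta\!\left(\frac{t-t_0}{d}\right)-\sum_{j\le k}\eta_jD_{j,n_j},\tag{6.4}$$

where the integers $n_j$ and the rationals $\eta_j>0$ satisfy

$$5\cdot2^{-n_j}\le2^{-j}d,\qquad\eta_j\|D_{j,n_j}\|_W\le2^{-j-3},\qquad\eta_0<\kappa.\tag{6.5}$$

We first describe these constraints for any such parameters. Put $S_k=\{h_k\le0\}$, and read $t_{k+1}$ as $a$ when $k=\infty$.

Each $h_k$ is $\xi$-elementary, and $\|h_k\|_W\le1$. The part of $S_k$ in $\{t\le a\}$ is $K_\xi$. At a feasible point with $t>a$ that lies off the axis we have $G>0$, so $D_{j,n_j}>0$ for some $j\le k$. Such a point lies in $H_j$ and has $t>t_{k+1}$. Hence $S_k\subset H$ and

$$S_k\cap\{t\le t_{k+1}\}\subset A\cup K_\xi\subset Z_\xi.\tag{6.6}$$

For $t\ge t_0+d$ we have $h_k\ge\kappa-\eta_0>0$. Thus $S_k$ lies within $3d$ of $K_\xi$, and is a compact subset of $U$.

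Since $f=t$, a stationary point must satisfy $h_k=0$, $\nabla_yh_k=0$ and $\partial h_k/\partial t\le0$. At feasible points with $t>a$ that lie off the axis, (6.3) and $\nabla g=0$ give $\langle\nabla_yh_k,r\rangle>0$. On the axis,

$$h_k=\kappa\,\theta\!\left(\frac{t-t_0}{d}\right)-\sum_{j\le k}\eta_jb_j(t).$$

This is negative for $t_{k+1}<t\le t_0$. It has exactly one zero with $t>t_0$, and there $\partial h_k/\partial t>0$. We conclude that

$$S_k\cap\{t>t_{k+1}\}\ \text{ contains no stationary point and no common zero of }h_k\text{ and }\nabla h_k.\tag{6.7}$$

For $k=\infty$ this yields (a). Indeed, $K_\xi$ is the set of minimizers, and its points are stationary by Lemma 2.1. They belong to $\operatorname{cl}\Omega$ because all $z_j$ lie in $\Omega$. The other zeros of $h_\infty$ belong to $\operatorname{cl}\Omega$ because the gradient does not vanish there.

(G) *Choice of the parameters.* Choose $n_0$ and $\eta_0$ satisfying (6.5), and a rational point $x^0$ with $h_0(x^0)<0$. Since $h_k\le h_0$, all the problems $(f,h_k,x^0)$ belong to $\mathcal P$.

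Suppose that $h_k$ has been defined, where $k<\infty$, and run one of the given methods on it. By (P), reliability and (6.6), almost surely all iterates have $t>t_{k+1}$. Their accumulation points are stationary, so by (6.7) they have $t=t_{k+1}$. By (6.6), the only feasible point at that level is $z_{k+1}$. As $S_k$ is compact,

$$x^n\to z_{k+1}\quad\text{almost surely in the run on }h_k.$$

We can therefore choose an integer $T_k>T_{k-1}$, where $T_{-1}=0$, such that for each of the methods $0,\dots,k$

$$\Pr\big[\,|x^{T_k}-z_{k+1}|>2^{-k}\text{ in the run on }h_k\,\big]\le2^{-k}.\tag{6.8}$$

By (P) and (6.1), the points $q^0,\dots,q^{T_k}$ almost surely lie off the axis. A point off the axis lies outside $\operatorname{supp}D_{k+1,n}$ for all large $n$. So we can choose $n_{k+1}$, satisfying the first condition in (6.5), such that for each of the same methods

$$\Pr\big[\,q^i\in\operatorname{supp}D_{k+1,n_{k+1}}\text{ for some }i\le T_k\text{ in the run on }h_k\,\big]\le2^{-k}.\tag{6.9}$$

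Finally choose $\eta_{k+1}$ according to (6.5). This defines $h_{k+1}$, and by induction $h=h_\infty$.

(H) *The run on $h$.* Fix a method, and use the same seed in all its runs. By the Borel–Cantelli lemma, almost surely there is a $k_0$ such that neither of the events in (6.8) and (6.9) occurs for any $k\ge k_0$.

Let $k\ge k_0$. The functions $h_k$ and $h_{k+1}$ coincide near the points $q^0,\dots,q^{T_k}$ of the run on $h_k$. Hence the two runs coincide through call $T_k$. Since $T_l$ increases with $l$, induction shows that all runs on $h_l$, $k\le l<\infty$, coincide through call $T_k$. It also shows that these trial points lie outside $\operatorname{supp}D_{l,n_l}$ for every $l>k$.

By (P), the same points have $t\ne a$, and the supports form a locally finite family there. Thus $h=h_k$ near each of them. The run on $h$ therefore also coincides with the run on $h_k$ through call $T_k$, and it satisfies

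$$|x^{T_k}-z_{k+1}|\le2^{-k}\qquad\text{for all }k\ge k_0.$$

It follows that every point of $K_\xi$ is an accumulation point. By reliability and (a), almost surely there are no others. This proves (b). ∎

A method that is reliable on all $C^\infty$ problems is reliable on $\mathcal P$, so Theorem 6.1 contains the negative statement of the introduction. Combining it with sec. 5 gives an exact criterion, and shows that the choice of the objective is immaterial.

**THEOREM 6.2.** *Let $N\ge2$ and let $W$ be a regular weight. The following statements are equivalent.*

(i) *The class $C^W$ is quasi-analytic.*

(ii) *Some deterministic descent method, which uses only function values and evaluates $f$ only on $S$, is convergent on every problem with $h\in C^W$ and $f$ locally Lipschitz.*

(iii) *For some nonconstant $f\in C^W$, some method is convergent on every problem with this objective and with $h\in C^W$.*

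*Proof.* Lemma 4.1 and Theorem 5.1 show that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (iii) holds and (i) fails. After renumbering the coordinates, $\partial f/\partial x_1\ne0$ at some point. The map $\Phi(x)=(f(x),x_2,\dots,x_N)$ is then a diffeomorphism from a ball $B$ about that point onto an open set. Using Lemma 2.2, take $\chi\in C^W$ with values in $[0,1]$, supported in $B$ and equal to $1$ on a smaller ball $B'$. Put $U=\Phi(B')$.

To a problem in $\mathcal P$ with constraint $\tilde h$ and feasible set $\tilde S$, associate the constraint

$$h=\chi\cdot(\tilde h\circ\Phi)+1-\chi.$$

It belongs to $C^W$ by (F1). It is positive outside $B'$ and equals $\tilde h\circ\Phi$ on $B'$. Hence $\Phi$ maps $S$ bijectively onto $\tilde S$, and by the chain rule it preserves stationarity.

The derivatives of $h$ at any point $q$ are determined by those of $\tilde h$ at $\Phi(q)$. We may thus run the method of (iii) on $(f,h)$, from the preimage in $B'$ of the starting point, and map its trial points and iterates by $\Phi$. The result is a method that is convergent on all of $\mathcal P$. This contradicts Theorem 6.1, applied with a short nondegenerate segment $K$. ∎

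*Remark 6.3.* For any feasible descent method whose steps tend to zero, the accumulation points form a compact connected subset of a level set of $f$. If the method is reliable on all smooth problems and $N\ge2$, Theorem 6.1 gives a converse for $f=x_1$: up to translation, every nonempty set of this kind occurs.

*Remark 6.4.* Allowing some probability of failure does not remove the obstruction. Let $U\ne\emptyset$ in Theorem 6.1. Suppose that, on each problem in $\mathcal P$, a method converges through feasible points to a stationary point with probability at least $p$. Then $p\le1/2$.

To see this, let $K$ be a short nondegenerate segment and repeat the construction, with the bound in (6.8) replaced by $1-p+2^{-k}$. The agreement of runs in (H) uses only (P) and (6.9), so it still holds. As $K_\xi$ is uncountable, some $z\in K_\xi$ is the limit of the run on $h$ with probability zero. Along a subsequence with $z_{k+1}\to z$, Fatou's lemma shows that $z$ is an accumulation point with probability at least $p$. The run on $h$ therefore converges with probability at most $1-p$, and so $p\le1-p$.
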